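# A Short Proof of the Invariant-Point Theorem for an Electric Vehicle Charging Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fluid model of Aveklouris, Vlasiou, and Zwart for charging electric vehicles on a radial grid with voltage limits. Their main theorem states that the invariant point is unique and can be read off from one convex optimal-power-flow problem. We give a short, self-contained proof. At any candidate point, this problem and the one defining the charging rule have the same gradient and, locally, the same feasible set. Existence, uniqueness, and the formula for the invariant point follow together. The proof uses no Lagrange multipliers, no derivatives of the voltages, and no external theorem on exact relaxations.

## I. Introduction

When many electric vehicles (EVs) charge on one feeder, voltage limits determine how much power each can draw. If power is divided by maximizing a sum of utilities, the grid becomes a bandwidth-sharing network, a viewpoint due to Carvalho, Buzna, Gibbens, and Kelly [3]. Aveklouris, Vlasiou, and Zwart [1] built a fluid model of this network with finite parking lots and generally distributed charging requirements and parking times. Their main result [1, Theorem 1] characterizes its invariant point by an AC optimal-power-flow (OPF) problem. The characterization reappears in [2, Proposition 6.3].

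The underlying idea is to insert the fixed-point equation into the optimality conditions of the allocation rule and to recognize a second concave program. It is due to Borst, Egorova, and Zwart [4, Lemma 5.2]. Remerova, Reed, and Zwart [5, Theorem 2] adapted it to impatient users and rate constraints, for polyhedral capacity sets.

In the AC setting, the proof in [1] transforms one Karush–Kuhn–Tucker system into another. It introduces four families of multipliers, whose existence calls for a constraint qualification. It differentiates the voltages, which are only implicit functions of the loads, and it imports two lemmas from [5]. To discard the rank constraints, it relies on an exactness theorem of Gan, Li, Topcu, and Low [8], as stated in [6, Theorem 5], whose proof takes several pages.

We keep the idea of [4], [5] and replace this machinery with two observations.

1. Whether a point maximizes a concave function over a convex set depends only on the gradient at the point and on the set near the point. Both are the same for the two programs, so the power-flow constraints never enter the comparison.
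2. In the AC model of [1], the loss on one line can be lowered, with all loads and all other losses fixed, without violating a constraint on any other line. A feasible point with minimal losses therefore satisfies the rank constraints.

The optimality test in the first observation is textbook material [10, Section 4.2.3]. Proving exactness by lowering losses goes back to [7], [8], and a related equivalence between relaxed and exact solvability is proved in [9] by monotone iteration. Those papers treat complex voltages. Here the voltages are real and the nodes only consume, so changing a single coordinate suffices.

Section II describes the model. Section III states the theorem and explains the argument, and Section IV concludes. The Appendix contains all proofs, none of which relies on a result from the references.

## II. Model description

Vectors are bold. Products, quotients, and inequalities of vectors are taken coordinatewise, and $\mathbf 1$ is a vector of ones.

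### A. Network and infrastructure

The grid is a tree on the nodes $0,1,\dots,I$, rooted at the feeder $0$. For $k\ge1$, let $\mathcal I(k)$ be the node set of the subtree rooted at $k$. Let $\mathcal P(k)$ be the node set of the path from $0$ to $k$, including $k$ but not $0$. The line joining $k$ to its parent has resistance $R_k\ge0$ and reactance $X_k\ge0$, not both zero. Node $i\ge1$ has $K_i\in(0,\infty]$ parking spaces.

### B. Stochastic model for EVs

EVs of type $j\in\{1,\dots,J\}$ arrive at node $i$ at rate $\lambda_{ij}>0$ and are lost if the lot is full. Their charging requirement $B_j$ and parking time $D_j$ are positive random variables with $\mathbb E[D_j]<\infty$. The joint distribution of $(B_j,D_j)$ is otherwise arbitrary. An EV keeps its space for the whole parking time, but draws power only until it is fully charged.

### C. Charging control rule

Let $z_{ij}\ge0$ be the amount of uncharged type-$j$ EVs at node $i$. Each is charged at a rate $p_{ij}\in[0,c_j]$, where $0<c_j<\infty$. We write $\boldsymbol c$ for the vector with $(i,j)$ entry $c_j$. The loads $\boldsymbol\Lambda=\boldsymbol z\boldsymbol p$ must satisfy

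$$
\boldsymbol\Lambda\ge\mathbf 0,\qquad \sum_j\Lambda_{ij}\le M_i\quad(i\ge1), \tag{1}
$$

with $0<M_i<\infty$, as well as the voltage constraints below. Subject to these constraints, the rates $\boldsymbol p(\boldsymbol z)$ maximize $\sum_{i,j}z_{ij}u_{ij}(p_{ij})$. Classes with $z_{ij}=0$ are left out of the sum and get rate $0$.

Each utility $u_{ij}$ is increasing, strictly concave, and differentiable on $(0,\infty)$, with $u_{ij}'(0+)=\infty$ and $u_{ij}(0)=u_{ij}(0+)\ge-\infty$.

### D. AC voltage model

For a node $k\ge1$ with parent $\pi$, put

$$
\boldsymbol W_k=\begin{pmatrix}W_{\pi\pi}&W_{\pi k}\\ W_{\pi k}&W_{kk}\end{pmatrix},
\qquad \ell_k=W_{\pi\pi}-2W_{\pi k}+W_{kk}.
$$

The entries stand for products of real voltages, and $W_{00}$ is given. The active and reactive losses on the line into $k$ are $\ell_kR_k/(R_k^2+X_k^2)$ and $\ell_kX_k/(R_k^2+X_k^2)$. If the subtree at $k$ consumes active power $P$ and reactive power $Q$, losses included, then $R_kP+X_kQ$ equals

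$$
a_k(\boldsymbol\Lambda,\boldsymbol\ell)=R_k\sum_{m\in\mathcal I(k)}\sum_j\Lambda_{mj}
+\sum_{m\in\mathcal I(k)\setminus\{k\}}\frac{R_kR_m+X_kX_m}{R_m^2+X_m^2}\,\ell_m. \tag{2}
$$

We shall use only that $a_k$ is linear with nonnegative coefficients. Given limits $0<\underline v_k<W_{00}\le\overline v_k$, the voltage constraints are

$$
W_{\pi k}-W_{kk}=a_k(\boldsymbol\Lambda,\boldsymbol\ell),\qquad
\underline v_k\le W_{kk}\le\overline v_k,\qquad
\boldsymbol W_k\succeq0\qquad(k\ge1), \tag{3}
$$

together with $\operatorname{rank}\boldsymbol W_k=1$ for all $k$.

Let $\mathcal C$ be the set of loads satisfying (1) for which (3) has a solution $\boldsymbol W$, of any rank.

**Proposition 1 (Capacity set).** *The set $\mathcal C$ is compact and convex, and it contains $\varepsilon\mathbf 1$ for all small $\varepsilon>0$. For every $\boldsymbol\Lambda\in\mathcal C$, the system (3) has a solution in which every $\boldsymbol W_k$ has rank one.*

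Thus $\mathcal C$ is exactly the set of loads that the grid can carry. For $\boldsymbol z>\mathbf 0$, the charging rule therefore says that $\boldsymbol z\boldsymbol p(\boldsymbol z)$ solves

$$
\max_{\boldsymbol\Lambda}\ \sum_{i,j}z_{ij}u_{ij}(\Lambda_{ij}/z_{ij})
\quad\text{subject to}\quad \boldsymbol\Lambda\in\mathcal C,\ \ \boldsymbol\Lambda\le\boldsymbol z\boldsymbol c. \tag{4}
$$

### E. Linearized Distflow model

Here the voltage constraints are $\underline v_k\le W_{00}-2\sum_{m\in\mathcal P(k)}a_m(\boldsymbol\Lambda,\mathbf 0)\le\overline v_k$. With (1), they define a polytope that contains $\varepsilon\mathbf 1$ for all small $\varepsilon>0$. Section III and its proofs apply unchanged with this polytope as $\mathcal C$.

## III. Fluid approximation

**Definition 1 (Fluid model).** A fluid-model solution consists of nonnegative functions $\boldsymbol z(\cdot)$, $\boldsymbol q(\cdot)$, $\boldsymbol\theta(\cdot)$, with $\boldsymbol z$ continuous and $\boldsymbol\theta$ measurable, such that

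$$
\begin{aligned}
z_{ij}(t)={}&z_{ij}(0)\,\mathbb P\Big(B_j^0>\int_0^tp_{ij}(\boldsymbol z(v))\,dv,\ D_j^0\ge t\Big)\\
&+\lambda_{ij}\int_0^t\theta_i(s)\,\mathbb P\Big(B_j>\int_s^tp_{ij}(\boldsymbol z(v))\,dv,\ D_j\ge t-s\Big)\,ds,
\end{aligned}\tag{5}
$$

$$
q_{ij}(t)=q_{ij}(0)\,\mathbb P(D_j^0\ge t)+\lambda_{ij}\int_0^t\theta_i(s)\,\mathbb P(D_j\ge t-s)\,ds. \tag{6}
$$

The finite random variables $B_j^0,D_j^0$ describe the initial population. The occupancy $q_i=\sum_jq_{ij}$ is at most $K_i$. The admitted fraction $\theta_i(s)$ is at most $1$, and equals $1$ whenever $q_i(s)<K_i$. An *invariant point* is the value of $\boldsymbol z$ in a constant solution.

Put

$$
\rho_i=\sum_j\lambda_{ij}\mathbb E[D_j],\qquad
\gamma_{ij}=\lambda_{ij}\min\{1,K_i/\rho_i\},\qquad
g_{ij}(x)=\gamma_{ij}\,\mathbb E[\min\{D_jx,B_j\}],
$$

where $g_{ij}$ is regarded as a function on $[0,c_j]$. We write $\boldsymbol g(\boldsymbol x)=(g_{ij}(x_{ij}))$, set $B_j/0=\infty$, and let $\inf(Y)$ be the smallest point in the support of a random variable $Y$.

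**Theorem 1 (Characterization of the invariant point [1]).**

*(i) Every invariant point satisfies*

$$
z_{ij}=\gamma_{ij}\,\mathbb E\Big[\min\Big\{D_j,\frac{B_j}{p_{ij}(\boldsymbol z)}\Big\}\Big]\quad\text{for all }i,j. \tag{7}
$$

*(ii) Suppose that $\inf(D_j/B_j)\le1/c_j$ for all $j$. Then $g_{ij}$ is invertible, and an antiderivative $G_{ij}$ of $u_{ij}'\circ g_{ij}^{-1}$, extended to $0$ by its limit, is strictly concave. The relaxed OPF problem*

$$
\max_{\boldsymbol\Lambda}\ \sum_{i,j}G_{ij}(\Lambda_{ij})
\quad\text{subject to}\quad\boldsymbol\Lambda\in\mathcal C,\ \ \boldsymbol\Lambda\le\boldsymbol g(\boldsymbol c) \tag{8}
$$

*has a unique solution $\boldsymbol\Lambda^*$. Equation (7) has exactly one solution, namely*

$$
z_{ij}^*=\frac{\Lambda_{ij}^*}{g_{ij}^{-1}(\Lambda_{ij}^*)}.
$$

Writing out $\boldsymbol\Lambda\in\mathcal C$ as (1) and (3) turns (8) into the program in $(\boldsymbol\Lambda,\boldsymbol W)$ given in [1].

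*Remark 1.* Our formulation relates to the printed one as follows.

- The fluid model of [1] is the case $\theta_i=1_{\{q_i<K_i\}}$. That choice has no constant solution when $\rho_i\ge K_i$, so we also allow a full lot to admit part of its arrivals (compare [2]). Remark 2 in the Appendix shows that (i) holds even if only $\boldsymbol z(\cdot)$ is constant.
- In [1], the node limit is $\sum_j\Lambda_{ij}\le M_i$ in the charging rule, but $\Lambda_{ij}\le M_i$ in the theorem and its proof. The same version must be used in both places. Our proof covers either.
- We have made the standing assumptions explicit. Strict concavity of $u_{ij}$ is used in the proof in [1], and our conditions on $(B_j,D_j)$ are among those of [5]. We take $\underline v_k<W_{00}$ because, on resistive lines, equality leaves node $k$ without power and the formula for $\boldsymbol z^*$ reads $0/0$.

The reason for (ii) is the following. If the equilibrium rates are $\boldsymbol x$, then (7) forces the population to be $\boldsymbol g(\boldsymbol x)/\boldsymbol x$ and the loads to be $\boldsymbol g(\boldsymbol x)$. For this population, problems (4) and (8) agree to first order at $\boldsymbol g(\boldsymbol x)$. The standard optimality test below therefore cannot tell them apart.

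**Proposition 2 (Local optimality test).** *Let $\boldsymbol b>\mathbf 0$, $S=\{\boldsymbol\Lambda\in\mathcal C:\boldsymbol\Lambda\le\boldsymbol b\}$, and $F(\boldsymbol\Lambda)=\sum_{i,j}F_{ij}(\Lambda_{ij})$. Suppose that each $F_{ij}$ is strictly concave and differentiable on $(0,b_{ij}]$, with $F_{ij}'(0+)=\infty$ and $F_{ij}(0)=F_{ij}(0+)\ge-\infty$. Then $F$ has a unique maximizer on $S$, and all its coordinates are positive. A vector $\boldsymbol\Lambda>\mathbf 0$ is this maximizer if and only if*

$$
\boldsymbol\Lambda\in S\quad\text{and}\quad
\nabla F(\boldsymbol\Lambda)\cdot(\boldsymbol y-\boldsymbol\Lambda)\le0
\ \text{ for all }\boldsymbol y\in S\text{ sufficiently close to }\boldsymbol\Lambda. \tag{9}
$$

Applied to (4), this shows that $\boldsymbol p(\boldsymbol z)$ is uniquely defined and positive whenever $\boldsymbol z>\mathbf 0$.

## IV. Concluding remarks

The proof of Theorem 1 uses only that the capacity set is compact and convex and contains $\varepsilon\mathbf 1$ for small $\varepsilon>0$. It therefore also gives the fixed-point characterization for the polyhedral networks of [5]. Positive limits on line currents can be added too: they are upper bounds on the $\ell_k$, and the proof of Proposition 1 respects such bounds. The utilities need only one derivative, rather than the two assumed in [1].

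The hypothesis on $\inf(D_j/B_j)$ enters once, to make $g_{ij}$ injective. It cannot simply be dropped, since [5, Section 3] gives a single-link example with a continuum of invariant points.

## References

[1] A. Aveklouris, M. Vlasiou, and B. Zwart, "A stochastic resource-sharing network for electric vehicle charging," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019. arXiv:1711.05561.

[2] A. Aveklouris, M. Vlasiou, and B. Zwart, "A fluid model of an electric vehicle charging network," *Stochastic Systems*, vol. 12, no. 2, 2022. Numbering as in arXiv:2004.05637.

[3] R. Carvalho, L. Buzna, R. Gibbens, and F. Kelly, "Critical behaviour in charging of electric vehicles," *New J. Phys.*, vol. 17, 2015. arXiv:1501.06957.

[4] S. Borst, R. Egorova, and B. Zwart, "Fluid limits for bandwidth-sharing networks in overload," *Math. Oper. Res.*, vol. 39, no. 2, 2014.

[5] M. Remerova, J. Reed, and B. Zwart, "Fluid limits for bandwidth-sharing networks with rate constraints," *Math. Oper. Res.*, vol. 39, no. 3, 2014. arXiv:1301.4360.

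[6] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 2, 2014. Extended version with proofs: arXiv:1405.0814.

[7] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification (Parts I, II)," *IEEE Trans. Power Syst.*, vol. 28, no. 3, 2013. arXiv:1204.4865.

[8] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015. arXiv:1311.7170.

[9] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms," *IEEE Control Syst. Lett.*, vol. 1, no. 2, 2017. arXiv:1706.05290.

[10] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

## Appendix: Proofs

### Proof of Theorem 1

(i) Take a constant solution and let $t\to\infty$ in (5) and (6). The initial terms vanish, leaving $q_i=\theta_i\rho_i$ and

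$$
z_{ij}=\theta_i\lambda_{ij}\int_0^\infty\mathbb P\big(B_j>s\,p_{ij}(\boldsymbol z),\,D_j\ge s\big)\,ds
=\theta_i\lambda_{ij}\,\mathbb E\big[\min\{D_j,B_j/p_{ij}(\boldsymbol z)\}\big].
$$

Both $\theta_i\le1$ and $\theta_i\rho_i\le K_i$ hold, and at least one is an equality. Hence $\theta_i\lambda_{ij}=\gamma_{ij}$, which gives (7).

(ii) The function $g_{ij}$ is Lipschitz and vanishes at $0$. If $0<x<y\le c_j$, then $\inf(D_j/B_j)<1/x$, so the event $\{D_jx<B_j\}$ has positive probability. On this event, $\min\{D_jx,B_j\}<\min\{D_jy,B_j\}$. Thus $g_{ij}$ is an increasing homeomorphism of $[0,c_j]$ onto $[0,g_{ij}(c_j)]$. Consequently $G_{ij}'=u_{ij}'\circ g_{ij}^{-1}$ is continuous, strictly decreasing, and tends to $\infty$ at $0$. By Proposition 2, problem (8) has a unique solution $\boldsymbol\Lambda^*$, and $\boldsymbol\Lambda^*>\mathbf 0$.

Let $\mathbf 0<\boldsymbol x\le\boldsymbol c$ and put $\boldsymbol z=\boldsymbol g(\boldsymbol x)/\boldsymbol x$. We claim that

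$$
\boldsymbol p(\boldsymbol z)=\boldsymbol x\iff\boldsymbol g(\boldsymbol x)=\boldsymbol\Lambda^*. \tag{10}
$$

The left side says that the point $\boldsymbol\Lambda=\boldsymbol z\boldsymbol x=\boldsymbol g(\boldsymbol x)$ solves (4). The right side says that the same point solves (8). Compare the two problems at $\boldsymbol\Lambda$.

- Both objectives have the partial derivatives $u_{ij}'(x_{ij})$.
- The feasible sets differ only in the upper bounds $z_{ij}c_j$ and $g_{ij}(c_j)$. If $x_{ij}=c_j$, these bounds are equal. If $x_{ij}<c_j$, both strictly exceed $\Lambda_{ij}$. So the feasible sets coincide in a neighborhood of $\boldsymbol\Lambda$.

Condition (9) is therefore the same for both problems, which proves (10).

Finally, any solution $\boldsymbol z$ of (7) is positive, because $\boldsymbol p(\boldsymbol z)\le\boldsymbol c$. Then $\boldsymbol x=\boldsymbol p(\boldsymbol z)$ is positive too, and (7) reads $\boldsymbol z=\boldsymbol g(\boldsymbol x)/\boldsymbol x$. The solutions of (7) are thus exactly the vectors $\boldsymbol g(\boldsymbol x)/\boldsymbol x$, with $\mathbf 0<\boldsymbol x\le\boldsymbol c$, for which the left side of (10) holds. By (10), precisely one $\boldsymbol x$ qualifies, namely $\boldsymbol g^{-1}(\boldsymbol\Lambda^*)$. ∎

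### Proof of Proposition 1

Let $\boldsymbol\Lambda$ satisfy (1). We use $\boldsymbol\ell$ as the unknown in place of $\boldsymbol W$. The equation in (3) and the definition of $\ell_k$ give $W_{\pi\pi}-W_{kk}=\ell_k+2a_k$. Hence the solutions of the equations in (3) are parametrized by $\boldsymbol\ell\in\mathbb R^I$ through

$$
W_{kk}=w_k:=W_{00}-\sum_{m\in\mathcal P(k)}(\ell_m+2a_m),\qquad W_{\pi k}=w_k+a_k.
$$

In these terms,

$$
\det\boldsymbol W_k=(w_k+2a_k+\ell_k)w_k-(w_k+a_k)^2=w_k\ell_k-a_k^2.
$$

When $w_k>0$, the matrix $\boldsymbol W_k$ is positive semidefinite if and only if this determinant is nonnegative, and then $\ell_k\ge0$. Moreover, $\boldsymbol\ell\ge\mathbf 0$ implies $a_k\ge0$ and $w_k\le W_{00}\le\overline v_k$. So (3) is equivalent to

$$
\ell_k\ge0,\qquad w_k\ge\underline v_k,\qquad w_k\ell_k\ge a_k^2\qquad(k\ge1). \tag{11}
$$

The pairs $(\boldsymbol\Lambda,\boldsymbol W)$ satisfying (1) and (3) form a closed convex set. It is bounded, by (1) and because $\boldsymbol W_k\succeq0$ has diagonal entries at most $W_{00}$. Its projection $\mathcal C$ is therefore compact and convex. For $\boldsymbol\Lambda=\varepsilon\mathbf 1$ and $\boldsymbol\ell=\varepsilon\mathbf 1$, we have $w_k=W_{00}-O(\varepsilon)$ and $a_k^2=O(\varepsilon^2)$. So (1) and (11) hold for small $\varepsilon>0$.

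Now fix $\boldsymbol\Lambda\in\mathcal C$. By compactness, some solution $\boldsymbol\ell$ of (11) minimizes $\sum_k\ell_k$. Suppose that $w_k\ell_k>a_k^2$ for some $k$. Then $\ell_k>0$, and both strict inequalities survive a small decrease of $\ell_k$ alone. The decrease lowers no $w_m$, raises no $a_m$, and keeps every $a_m\ge0$. All of (11) is thus preserved, contradicting minimality. Hence every $\boldsymbol W_k$ has determinant zero, and so has rank one because $w_k>0$. ∎

### Proof of Proposition 2

The set $S$ is compact and convex and contains some $\varepsilon\mathbf 1>\mathbf 0$. The map $F:S\to[-\infty,\infty)$ is continuous and finite at $\varepsilon\mathbf 1$, so it attains a finite maximum.

Let $\boldsymbol\Lambda$ be a maximizer. The right derivative of $t\mapsto F_{ij}(\Lambda_{ij}+t(\varepsilon-\Lambda_{ij}))$ at $0$ is finite if $\Lambda_{ij}>0$ and is $+\infty$ if $\Lambda_{ij}=0$. The sum of these derivatives is at most $0$, so $\boldsymbol\Lambda>\mathbf 0$. Strict concavity now gives uniqueness.

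Differentiating along the segment from the maximizer to $\boldsymbol y\in S$ gives (9). Conversely, if (9) holds, its inequality extends to all $\boldsymbol y\in S$ because $S$ is convex. Concavity then gives $F(\boldsymbol y)\le F(\boldsymbol\Lambda)+\nabla F(\boldsymbol\Lambda)\cdot(\boldsymbol y-\boldsymbol\Lambda)\le F(\boldsymbol\Lambda)$. ∎

*Remark 2 (A weaker notion of invariance).* Part (i) remains true if only $\boldsymbol z(\cdot)$ is constant. Extend $\theta_i$ by $0$ to negative times. By (6), $q_i(t)=h(t)+o(1)$ as $t\to\infty$, where

$$
h(t)=\sum_j\lambda_{ij}\,\mathbb E\int_{t-D_j}^t\theta_i(s)\,ds\le\min\{\rho_i,K_i\}.
$$

The function $h$ is continuous, and it is nondecreasing on any interval where $\theta_i=1$. If $q_i(t)<K_i$ for all large $t$, then $h(t)\to\rho_i$. Otherwise $\sigma(t)=\sup\{s\le t:q_i(s)=K_i\}$ tends to infinity, and $h(t)\ge h(\sigma(t))\to K_i$. In both cases $q_i(t)\to\min\{\rho_i,K_i\}$.

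Let $\bar\theta_i(T)$ be the average of $\theta_i$ over $[0,T]$. For integrable $f$, Fubini's theorem shows that the average of $t\mapsto\int_0^t\theta_i(s)f(t-s)\,ds$ over $[0,T]$ is $\bar\theta_i(T)\int_0^\infty f+o(1)$. Averaging (6) and summing over $j$ thus gives $\bar\theta_i(T)\to\min\{1,K_i/\rho_i\}$. Averaging (5) then gives (7).
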